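# A short proof that natural selection increases the skew of genotype frequencies

Claude

*Autonomous unpublished manuscript*

Table 1

Notes

1. Theoretical results
2. Scope of the hypotheses
3. Comparisons to related approaches

References

## Table 1

**Comparison of proofs that selection increases skew**

| | Tools | Cases* | Numbered displays | Statistic treated |
|---|---|---|---|---|
| Shen, Zhao and Liu [1] | Tangent bounds for convex and concave functions | Two, the first split again | 18 | Signed cubes |
| This work | Factoring a difference of cubes | None | 2 | Signed and absolute cubes |

\* Apart from the division into growing and non-growing genotypes, which is part of the statement.

## Note 1 | Theoretical results

Here, we give an elementary proof of the main theoretical result of Shen, Zhao and Liu [1, Supplementary Note 1, Lemma 2], which underlies the skew regularizer in their method Evoracle. The result concerns a population in which the genotypes of above-average fitness are the most frequent ones, each exceeding twice the mean frequency. It says that one round of selection strictly increases the skew of such a population.

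Theorem A is this result, under slightly weaker hypotheses. Its proof writes the change in skew as a sum of products, one for each genotype, in which the two factors never have opposite signs. The proof uses no calculus, convexity or auxiliary lemma.

Lemmas B and C, in Note 2, are complements and play no part in that proof. Lemma B shows that the frequency threshold is optimal. Lemma C gives a condition under which the theorem can be iterated, correcting a remark in [1].

### Definitions and setup

There are $G$ genotypes, with fitnesses $w[1]>\dots>w[G]\ge 0$. Their frequencies at time $t$ form a vector $\boldsymbol{x}_t$ with non-negative entries summing to 1. Selection acts by

$$x_{t+1}[i]=\frac{w[i]}{\boldsymbol{w}^T\boldsymbol{x}_t}\,x_t[i], \tag{1}$$

where $\boldsymbol{w}^T\boldsymbol{x}_t>0$ is the mean fitness. We consider two statistics:

$$\operatorname{skew}(\boldsymbol{x})=\sum_{i=1}^G\left(x[i]-\tfrac1G\right)^3,\qquad \left\|\boldsymbol{x}-\tfrac1G\right\|_3^3=\sum_{i=1}^G\left|x[i]-\tfrac1G\right|^3 .$$

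The statement in [1] is written with the norm, while its proof works with signed cubes. We prove both readings.

### Theoretical properties

**Theorem A (One round of selection increases skew)** *Let $1\le d<G$ satisfy $w[d]>\boldsymbol{w}^T\boldsymbol{x}_t\ge w[d+1]$. Suppose that $x_t[i]\ge x_t[j]$ whenever $i\le d<j$, and that $x_t[i]\ge 2/G$ for all $i\le d$. Then*

$$\operatorname{skew}(\boldsymbol{x}_{t+1})>\operatorname{skew}(\boldsymbol{x}_t)\qquad\text{and}\qquad \left\|\boldsymbol{x}_{t+1}-\tfrac1G\right\|_3^3>\left\|\boldsymbol{x}_t-\tfrac1G\right\|_3^3 .$$

*Remarks.* In [1], both conditions on the frequencies are strict inequalities, so the original statement is a special case.

*Proof.* Put $u_i=x_t[i]-1/G$, $v_i=x_{t+1}[i]-1/G$ and $c=\min_{i\le d}u_i$. Then $c\ge 1/G$, so every $v_i\ge -1/G\ge -c$. By equation 1, the first $d$ frequencies strictly increase and the others do not increase. The others also start no higher than any of the first $d$. Hence

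$$0<c\le u_i<v_i\quad (i\le d),\qquad\qquad -c\le v_i\le u_i\le c\quad (i>d). \tag{2}$$

Since $\sum_i(v_i-u_i)=0$, we can subtract $3c^2\sum_i(v_i-u_i)$ from $\sum_i(v_i^3-u_i^3)$ to get

$$\operatorname{skew}(\boldsymbol{x}_{t+1})-\operatorname{skew}(\boldsymbol{x}_t)=\sum_{i=1}^G\,(v_i-u_i)\left(v_i^2+v_iu_i+u_i^2-3c^2\right). \tag{3}$$

By (2), both factors are positive when $i\le d$, and both are at most zero when $i>d$. The sum is therefore positive.

For the norm, write $|u|^3=u^3+2\max(-u,0)^3$. By (2), as $u_i$ moves to $v_i$, the extra term stays zero for $i\le d$ and cannot decrease for $i>d$. So the cubed norm increases at least as much as the skew. ∎

## Note 2 | Scope of the hypotheses

The threshold $2/G$ enters the proof through the bound $c\ge 1/G$. We first show that this threshold cannot be lowered, and then consider several rounds of selection.

### The frequency threshold

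**Lemma B (The threshold $2/G$ is optimal)** *Let $G\ge3$ and $1/G<a<2/G$. There exist $\boldsymbol{w}$ and $\boldsymbol{x}_t$, with $x_t[1]=a$, that satisfy every hypothesis of Theorem A for $d=1$ except the threshold, and for which $\operatorname{skew}(\boldsymbol{x}_{t+1})<\operatorname{skew}(\boldsymbol{x}_t)$.*

*Remarks.* This lemma concerns the signed statistic. In the example, the most frequent genotype replaces a rare one.

*Proof.* Choose $\epsilon$ with

$$\max\{0,\,1-(G-1)a\}<\epsilon<2/G-a .$$

This is possible because $a<2/G$ and $(G-2)(a-1/G)>0$. Put $m=(1-a-\epsilon)/(G-2)$, so that $0<m<a$ and $0<\epsilon<a$. Allowing tied fitnesses for the moment, take

$$\boldsymbol{x}_t=(a,m,\dots,m,\epsilon),\qquad \boldsymbol{w}=(1+\epsilon/a,\,1,\dots,1,\,0).$$

The mean fitness is 1, so $\boldsymbol{x}_{t+1}=(a+\epsilon,m,\dots,m,0)$. Expanding the cubes gives

$$\operatorname{skew}(\boldsymbol{x}_{t+1})-\operatorname{skew}(\boldsymbol{x}_t)=3a\epsilon\,(a+\epsilon-2/G)<0 .$$

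To remove the ties, lower $w[2],\dots,w[G-1]$ by small, strictly increasing amounts, and raise $w[1]$ to keep the mean fitness at 1. Then $d=1$ still holds, and by continuity the change in skew remains negative. ∎

### Several rounds of selection

A remark after Lemma 2 of [1] asserts that its hypotheses persist at all later times. This needs an additional assumption. Take $G=7$ and

$$\boldsymbol{w}=(6,5,4,3,2,1,0),\qquad \boldsymbol{x}_0=\tfrac1{10}(3,5,0,0,0,0,2).$$

The mean fitness is $4.3$, and the hypotheses hold strictly with $d=2$. The next two states have the form $(p,1-p,0,\dots,0)$, with $p=18/43$ and then $p=108/233$. Such a state has skew $\frac{30}{49}-\frac{15}{7}p(1-p)$. Since $18/43<108/233<1/2$, the skew falls in the second round, so the hypotheses fail at time 1.

**Lemma C (Skew keeps increasing when the growing genotypes are sorted)** *Assume the hypotheses of Theorem A at time $t$, and also that $x_t[1]\ge\dots\ge x_t[d]$. Then both statistics strictly increase from time $s$ to time $s+1$, for every $s\ge t$ with $x_s[1]<1$.*

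*Remarks.* If $x_s[1]=1$, the population is constant from time $s$ onward, so this exception is necessary.

*Proof.* By induction and Theorem A, it suffices to show that the assumptions pass to time $t+1$ when $x_{t+1}[1]<1$. In that case, the Cauchy–Schwarz inequality gives the second inequality in

$$w[1]>\boldsymbol{w}^T\boldsymbol{x}_{t+1}=\frac{\sum_i w[i]^2x_t[i]}{\boldsymbol{w}^T\boldsymbol{x}_t}\ge \boldsymbol{w}^T\boldsymbol{x}_t .$$

The number $d'$ of genotypes with above-average fitness at time $t+1$ therefore satisfies $1\le d'\le d$. Let $i\le d'$. Then $x_{t+1}[i]>x_t[i]\ge 2/G$. For every $j>i$ we have $x_t[i]\ge x_t[j]$ and $w[i]>w[j]$, so $x_{t+1}[i]\ge x_{t+1}[j]$ by equation 1. Thus all the assumptions hold at time $t+1$, with $d'$ in place of $d$. ∎

## Note 3 | Comparisons to related approaches

### Comparison to the proof of Shen, Zhao and Liu

The only earlier proof of the result that we know is the original one [1, Supplementary equations 6–23]. It derives tangent bounds for convex functions and expresses each frequency change as a share of the total frequency transferred. It then estimates gains and losses separately. The estimates depend on whether the largest non-growing frequency exceeds $2/G$, and on whether a frequency lies in the convex or the concave range of the cubic.

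The idea of measuring gains and losses against the rarest growing genotype comes from that proof. The simplification here is to build this comparison into the exact identity (3). The expression $v^2+vu+u^2$ is at most $3c^2$ on the whole square $[-c,c]^2$, whatever the signs of $u$ and $v$. This one fact replaces the tangent bounds on the losses and all of their cases. It also covers frequencies that cross the inflection point $1/G$ during the step.

### Sign-change and tangent-line arguments

Subtracting a linear term whose total is conserved, so that each remaining contribution has the same sign, is a classical device. It underlies the sign-change criteria of Karlin and Novikoff [2] and the folklore "tangent line trick". Here, $3c^2$ is the slope of $u^3$ at $u=c$. We claim no novelty for the device, and we use no theorem from that literature.

### Majorization

The Hardy–Littlewood–Pólya inequality [3] states that $\sum_i f(y_i)\ge\sum_i f(x_i)$ when $\boldsymbol{y}$ majorizes $\boldsymbol{x}$ and $f$ is convex. Its strict form offers another route to the norm version of Theorem A, once majorization has been checked. It does not apply directly to the signed version, because $(s-1/G)^3$ is not convex on $[0,1]$. Indeed, in the unperturbed example of Lemma B, $\boldsymbol{x}_{t+1}$ majorizes $\boldsymbol{x}_t$ and yet has smaller skew.

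Niculescu and Rovenţa [4, Theorem 2] extend the majorization inequality to non-convex $f$, provided that Jensen's inequality holds at each coordinate of the initial vector. For our cubic on $[0,1]$, this condition fails at every frequency strictly between $0$ and $1/G$. Theorem A allows such frequencies.

## References

1. Shen, M. W., Zhao, K. T. & Liu, D. R. Reconstruction of evolving gene variants and fitness from short sequencing reads. *Nat. Chem. Biol.* **17**, 1188–1198 (2021).
2. Karlin, S. & Novikoff, A. Generalized convex inequalities. *Pacific J. Math.* **13**, 1251–1279 (1963).
3. Hardy, G. H., Littlewood, J. E. & Pólya, G. *Inequalities*, 2nd edn (Cambridge University Press, 1952).
4. Niculescu, C. P. & Rovenţa, I. Relative convexity and its applications. Preprint at arXiv:1409.2772 (2014).
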